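# The Sample Complexity of High-Dimensional Mediation Analysis with Lipschitz Generators Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative approaches to high-dimensional mediation analysis (HMA) model $p$ mediators as a function of Gaussian noise and control the outcome through the $\ell_1$ norm of its gradient. We study how much data these two restrictions require without a parametric form. Assume that each mediator is a 1-Lipschitz function of a Gaussian vector of unrestricted dimension, and that the gradient of the outcome regression has $\ell_1$ norm at most one everywhere. Assume also bounded means, sub-Gaussian errors, and two randomized arms that overlap. For fixed small $\epsilon$ and large $p$, the minimax sample size for estimating the natural indirect effect to accuracy $\epsilon$ lies between
$$\exp\big(c\,\epsilon^{-2}\log^2p\big)\quad\text{and}\quad\exp\big(C\,\epsilon^{-2}\log^2p\,(\log\log p)^2\big).$$
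The same bounds hold for learning the outcome regression, and for learning the mediator law in the Wasserstein distance with sup-norm cost. Thus there is no exponential curse of dimensionality, yet no polynomial sample size suffices. The main tool is a new bound on the $L^q$ metric entropy of Lipschitz functions on Gaussian space. The results concern sample size, not computation.

## Introduction

Causal mediation analysis asks how much of a treatment effect passes through intermediate variables. When there are many of them, most available guarantees assume a linear or otherwise low-dimensional model.

Zhang, Lin, Zhang, Song, and Ning proposed a generative alternative, GAHMN. Its mediator block maps Gaussian noise to the whole mediator vector, which accommodates nonlinear dependence without a covariance model. Its outcome block penalizes $\mathbb E\|\nabla_MG_Y\|_1$, a nonlinear analogue of the LASSO penalty. The authors report model complexity $O(p)$. Their convergence statement, however, concerns an outcome that is linear in the mediators, and it gives no sample size.

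The two modeling ideas make sense without that linear structure. Do a regular generator and an $\ell_1$ gradient bound by themselves make mediation effects estimable in high dimensions, and from how many observations?

We answer this for generators with Lipschitz coordinates and a uniform gradient bound, under assumptions (A1)–(A3) below. For fixed small accuracy and unrestricted latent dimension, the required sample size is
$$\exp\big((\log p)^{2+o(1)}\big).$$
The lower bound already holds with noiseless outcomes and latent dimension $\epsilon^{-2}\log^2p$. For a wide range of latent dimensions above that value, we determine the logarithm of the sample size up to an absolute constant.

## Benchmark Methods and Limitations

### Notations and Benchmark Methods

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$. The letters $c,C$ denote positive absolute constants. The Wasserstein distances $W_1,W_2$ on $\mathbb R^p$ use the ground distance $\|\cdot\|_\infty$. Covering numbers are denoted by $N(\text{class},\text{metric},\text{radius})$.

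Let $\mathcal L_d$ be the set of 1-Lipschitz functions $g:\mathbb R^d\to\mathbb R$ with $|\int g\,d\gamma_d|\le1$. For $d\ge2$, define
$$\mathcal P_{p,d}=\big\{\text{law of }(G_1(Z),\dots,G_p(Z)):\ Z\sim\gamma_d,\ G_j\in\mathcal L_d\big\},$$
and let $\mathcal P_{p,\infty}$ be the union over $d$.

Let $\mathcal F(\mu)$ be the set of $f:\mathbb R^p\to\mathbb R$ with $|\int f\,d\mu|\le1$ that are 1-Lipschitz for $\|\cdot\|_\infty$. For differentiable $f$, the Lipschitz condition says exactly that $\|\nabla f\|_1\le1$ everywhere.

In each arm $t\in\{0,1\}$ of a randomized study we observe $n$ independent copies of
$$M\sim\mu_t,\qquad Y=f_t(M)+\xi .$$
Covariates may be included among the coordinates of $M$. Under sequential ignorability (Imai, Keele, and Tingley 2010), the natural indirect and direct effects are
$$\mathrm{IE}=\int f_1\,d(\mu_1-\mu_0),\qquad \mathrm{DE}=\int(f_1-f_0)\,d\mu_0 .$$

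Benchmark HMA methods take $f_t$ to be sparse and linear (Zhang et al. 2016; Guo et al. 2023). Guarantees for neural methods rely on smoothness or low-dimensional structure (Xu, Liu, and Liu 2022; Bo, Mukherjee, and Ghassami 2026).

### Limitations

**Dependence on the latent dimension:** Nonparametric rates for GANs require, at Lipschitz regularity, a sample size exponential in the latent or intrinsic dimension (Huang et al. 2022; Stéphanovitch, Aamari, and Levrard 2023). The polynomial bounds of Bai, Ma, and Risteski (2019) concern parametric generators.

**Average versus worst coordinate:** The closest earlier result is due to Bizeul and Klartag (2025). They show that Lipschitz functions have $L^2(\gamma_d)$ entropy $d^{\Theta(1/\epsilon^2)}$ for fixed small $\epsilon$ and large $d$. This controls the error of an average mediator. A function in $\mathcal F(\mu)$ may consult different mediators for different individuals, so we need all $p$ errors to be small at once. That calls for entropy in $L^q$ with $q=\log p$.

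**Independence:** Biau (2026) treats a bound on total influence as a nonlinear form of sparsity. His results concern monotone functions of independent uniform bits, whereas mediators have unknown dependence.

## Methodology

Fix $\delta>0$. If $\mu\in\mathcal P_{p,d}$ and $f\in\mathcal F(\mu)$, the law of $(M,f(M))$ belongs to $\mathcal P_{p+1,d}$. Choose a smallest family of such pairs $(\nu_a,\phi_a)$, $a=1,\dots,K$, whose joint laws form a $\delta$-net in $W_2$ of all these joint laws. Corollary 1 below bounds $K$.

### The Mediator Block

For each $a,b$, choose a discriminator $h_{ab}$ that is 1-Lipschitz for $\|\cdot\|_\infty$ and satisfies $\int h_{ab}\,d(\nu_a-\nu_b)=W_1(\nu_a,\nu_b)$. With $\mathbb P_n$ the empirical law of the treated mediators, set
$$\hat\mu\in\arg\min_{\nu\in\{\nu_1,\dots,\nu_K\}}\ \max_{a,b}\Big|\int h_{ab}\,d(\nu-\mathbb P_n)\Big|. \tag{1}$$
This is a Wasserstein GAN with finitely many generators and discriminators, following the minimum distance principle of Yatracos (1985).

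### The Outcome Block

Using the treated sample $(M_{1i},Y_{1i})$, set
$$\hat f\in\arg\min_{\phi\in\{\phi_1,\dots,\phi_K\}}\sum_{i=1}^n\big(Y_{1i}-\phi(M_{1i})\big)^2. \tag{2}$$

### Estimating Direct and Indirect Effects

Let $\bar Y_t$ be the mean outcome in arm $t$, and let $M_{0i}$ be the control mediators. Set
$$\widehat{\mathrm{IE}}=\bar Y_1-\frac1n\sum_{i=1}^n\hat f(M_{0i}),\qquad \widehat{\mathrm{DE}}=\bar Y_1-\bar Y_0-\widehat{\mathrm{IE}}. \tag{3}$$

## Discussions

**Where the squared logarithm comes from.** Consider about $e^{\tau^2/2}$ Gaussian scores, so that a few exceed $\tau+\epsilon$. Then only about $e^{\epsilon\tau}$ exceed $\tau$. A Lipschitz generator can record these in $p$ coordinates as long as $\epsilon\tau\lesssim\log p$. This produces $\exp(c\epsilon^{-2}\log^2p)$ hidden subgroups, and data on one subgroup need not say anything about another.

**Why polynomial approximation is not used.** One could smooth each coordinate of the generator and truncate its Hermite expansion. The direct argument uses degree of order $\epsilon^{-2}\log^2p$, which gives the exponent $\log^3p$ when $d$ is polynomial in $p$. We instead split the latent vector into roughly $\epsilon^{-2}\log p$ independent summands and replace each by a finite random list. After a regularization, the relevant exponential tilts of a single summand are strongly log-concave. This keeps the lists short.

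**Relation to the $O(p)$ complexity of GAHMN.** That figure describes a particular architecture, and our lower bound does not contradict it. The bound shows that a polynomial sample size needs structure beyond (A1)–(A3), such as the linear outcome layer in GAHMN.

## Theoretical View

We use the following assumptions.

- **(A1)**: $\mu_0,\mu_1\in\mathcal P_{p,d}$, where $2\le d\le\infty$.
- **(A2)**: $f_t\in\mathcal F(\mu_t)$, and in each arm $\mathbb E[e^{s\xi}\mid M]\le e^{s^2/2}$ for all real $s$.
- **(A3)**: $\mu_0\ll\mu_1$ and $\int(d\mu_0/d\mu_1)^2\,d\mu_1\le3$.

Two lemmas lead to the entropy bounds. The first compares an exponential integral with a sample average. Its exceptional event splits into one event for each of the two functions, which will let us apply it to pairs that depend on the sample.

**Lemma 1.** *Let $m\ge2$, let $A$ exceed a sufficiently large absolute constant, let $0<r\le A$, and put $D=\lceil\log_2(11A^2)\rceil$. Let $\mathcal B$ be the set of smooth $H:\mathbb R^m\to[-A,A]$ such that, everywhere,*
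$$\|\nabla^2H\|_{\rm op}\le\tfrac1{40},\qquad |\nabla^{i+1}H|\le r4^{-i}\quad(0\le i\le D).$$
*There are an integer $s\le\exp\{C(r^2+D\log m)\}$ and, for each $H\in\mathcal B$, a set $\Omega(H)\subset(\mathbb R^m)^s$ of standard Gaussian measure at least $1-e^{-3A}$, with the following property. If $(y_1,\dots,y_s)\in\Omega(H)\cap\Omega(H')$, then*
$$\int e^{H-H'}d\gamma_m\le e^{1/A}\,\frac1s\sum_{l=1}^se^{H(y_l)-H'(y_l)}.$$

The second lemma reduces the latent dimension.

**Lemma 2.** *For $p\ge1$ and $0<\delta\le1$ there is $m\le(2p/\delta)^C$ with the following property. Every $\mu\in\mathcal P_{p,\infty}$ is within $W_2$ distance $\delta$ of the image of $\gamma_m$ under a map with 17-Lipschitz coordinates.*

**Theorem 1.** *For $m\ge2$, $q\ge2$ and $0<\epsilon\le1$,*
$$\log N\big(\mathcal L_m,L^q(\gamma_m),\epsilon\big)\le\exp\Big\{C\,\frac q{\epsilon^2}\Big(q+\log m\cdot\log^2\frac q\epsilon\Big)\Big\}.$$

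The important feature is that $\log m$ multiplies $q$, up to logarithms, and not $q^2$. Define
$$\mathcal E(p,d,\epsilon)=\frac{\log p}{\epsilon^2}\Big(\log p+\log\min\{d,p/\epsilon\}\cdot\log^2\frac{\log p}\epsilon\Big).$$

**Corollary 1.** *For $p\ge8$, $2\le d\le\infty$ and $0<\epsilon\le1$,*
$$\log N(\mathcal P_{p,d},W_2,\epsilon)\le\exp\{C\,\mathcal E(p,d,\epsilon)\}.$$

Consider any one of the three losses
$$W_1(\hat\mu,\mu_1),\qquad\|\hat f-f_1\|_{L^2(\mu_1)},\qquad|\widehat{\mathrm{IE}}-\mathrm{IE}|,$$
now for arbitrary estimators. Let $n^*$ be the least $n$ for which some estimator has expected loss at most $\epsilon$ under every model satisfying (A1)–(A3).

**Theorem 2.** *There is an absolute constant $p_0$ such that the following hold for each of the three losses.*

*(i) If $p\ge8$, $2\le d\le\infty$ and $0<\epsilon\le1$, then $\log n^*\le C\,\mathcal E(p,d,\epsilon)$. Estimators (1)–(3) attain this bound, and the same sample size suffices for $\widehat{\mathrm{DE}}$.*

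*(ii) If $p\ge p_0$, $p^{-1/50}\le\epsilon\le1/4000$ and $d\ge\epsilon^{-2}\log^2p$, then $\log n^*\ge c\,\epsilon^{-2}\log^2p$, even when $\xi=0$.*

Comparing the two parts gives the following.

**Corollary 2.** *Under the conditions of Theorem 2(ii),*
$$c\,\frac{\log^2p}{\epsilon^2}\le\log n^*\le C\,\frac{\log^2p}{\epsilon^2}\,\log^2\frac{\log p}\epsilon .$$
*If also $\log d\le\log p/\log^2(\epsilon^{-1}\log p)$, then $\log n^*\asymp\epsilon^{-2}\log^2p$.*

The proofs are in Appendices A–F.

## Conclusion

With Lipschitz generators of unrestricted latent dimension, a uniform $\ell_1$ gradient bound, and the other conditions in (A1)–(A3), mediation analysis has sample complexity $\exp((\log p)^{2+o(1)})$ at fixed small accuracy. On this scale, estimating the single number IE is as hard as learning the entire mediator law. We have not determined whether the factor $(\log\log p)^2$ is needed for the largest latent dimensions. We also do not claim that the estimators can be computed efficiently, or that the upper bound holds when the gradient is bounded only on average.

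## References

Ambrosio, L.; Bruè, E.; and Trevisan, D. 2018. Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Advances in Mathematics*, 339.

Bai, Y.; Ma, T.; and Risteski, A. 2019. Approximability of discriminators implies diversity in GANs. *ICLR*. arXiv:1806.10586.

Bakry, D.; Gentil, I.; and Ledoux, M. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Biau, G. 2026. Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.

Bizeul, P.; and Klartag, B. 2025. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Bo, S.; Mukherjee, D.; and Ghassami, A. 2026. MediEncoder: Nonlinear representation learning for high-dimensional causal mediation analysis. arXiv:2606.30648.

Ghazi, B.; Kamath, P.; and Raghavendra, P. 2018. Dimension reduction for polynomials over Gaussian space and applications. arXiv:1708.03808.

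Guo, X.; Li, R.; Liu, J.; and Zeng, M. 2023. Statistical inference for linear mediation models with high-dimensional mediators and application to studying stock reaction to COVID-19 pandemic. *Journal of Econometrics*, 235(1).

Huang, J.; Jiao, Y.; Li, Z.; Liu, S.; Wang, Y.; and Yang, Y. 2022. An error analysis of generative adversarial networks for learning distributions. arXiv:2105.13010.

Imai, K.; Keele, L.; and Tingley, D. 2010. A general approach to causal mediation analysis. *Psychological Methods*, 15(4).

Karger, D.; Motwani, R.; and Sudan, M. 1998. Approximate graph coloring by semidefinite programming. *Journal of the ACM*, 45(2).

Kautz, W.; and Singleton, R. 1964. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4).

Lasry, J.-M.; and Lions, P.-L. 1986. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55(3).

Stéphanovitch, A.; Aamari, E.; and Levrard, C. 2023. Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613.

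Wang, F.-Y. 1997. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 109.

Xu, S.; Liu, L.; and Liu, Z. 2022. DeepMed: Semiparametric causal mediation analysis with debiased deep learning. *NeurIPS*, 35.

Yatracos, Y. G. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2).

Zhang, H.; Zheng, Y.; Zhang, Z.; et al. 2016. Estimating and testing high-dimensional mediation effects in epigenetic studies. *Bioinformatics*, 32(20).

Zhang, J.; Lin, Y.; Zhang, R.; Song, X.; and Ning, H. GAHMN: A generative approach for high-dimensional mediation analysis.

## Appendix A: Standard Facts

For background on (F1)–(F4), see Bakry, Gentil, and Ledoux (2014).

**(F1) Concentration.** If $h$ is $L$-Lipschitz, then $\int e^{s(h-\int h\,d\gamma)}d\gamma\le e^{s^2L^2/2}$ for all real $s$.

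**(F2) Hypercontractivity.** If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\mathbb P(Z\in B,\ Z'\in B)\le\gamma(B)^{2/(1+|\rho|)}$.

**(F3) Strong log-concavity.** Let $\pi\propto e^\Delta\gamma$ with $\|\nabla^2\Delta\|_{\rm op}\le1/2$. Write $\mathsf W$ for the quadratic Wasserstein distance with Euclidean cost. The Bakry–Émery and Otto–Villani theorems give
$$\operatorname{Var}_\pi h\le2\int|\nabla h|^2d\pi,\qquad\tfrac14\mathsf W(\nu,\pi)^2\le\mathrm{KL}(\nu\|\pi)\le\int\Big|\nabla\log\frac{d\nu}{d\pi}\Big|^2d\nu .$$
Also, $\pi(h>\int h\,d\pi+x)\le e^{-x^2/(4L^2)}$ for $L$-Lipschitz $h$ and $x>0$.

**(F4) Smoothing.** Let $P_th(x)=\mathbb Eh(e^{-t}x+\sqrt{1-e^{-2t}}\,Z)$. Then $\nabla P_th=e^{-t}P_t\nabla h$ and $\int(h-P_th)^2d\gamma\le t\int|\nabla h|^2d\gamma$. If $h$ is 1-Lipschitz, then for $i\ge0$ and real $\lambda$,
$$|\nabla^{i+1}P_th|\le\sqrt{i!}\,(2t)^{-i/2},\qquad\int e^{\lambda(h-P_th)}d\gamma\le e^{\lambda^2t}.$$
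The first of these bounds follows from Gaussian integration by parts and Bessel's inequality for the Hermite coefficients of $\nabla h$.

For the second, write a pair with correlation $e^{-t}$ as $\alpha U\pm\beta V$, with $U,V$ independent and $\beta^2=(1-e^{-t})/2$. Given $U$, the difference of the two values of $h$ is odd and $2\beta$-Lipschitz in $V$. Apply (F1) and Jensen's inequality.

**(F5) Regularization** (Lasry and Lions 1986). If $h:\mathbb R^m\to[-b,b]$ is 1-Lipschitz, then
$$h_\epsilon(x)=\sup_z\inf_y\Big\{h(y)+\frac{|y-z|^2}{2\epsilon}-\frac{|z-x|^2}\epsilon\Big\}$$
is 1-Lipschitz, takes values in $[-b,b]$, satisfies $\|h-h_\epsilon\|_\infty\le\epsilon$, and has a $(2/\epsilon)$-Lipschitz gradient.

## Appendix B: Proof of Lemma 1

For $\Delta\in\mathcal D:=\mathcal B-\mathcal B$, let $\pi_\Delta$ be the probability measure proportional to $e^\Delta\gamma_m$. Put
$$e(\Delta,\Delta')=\|\nabla(\Delta-\Delta')\|_{L^2(\pi_{\Delta'})}.$$
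By (F3),
$$\mathrm{KL}(\pi_{\Delta'}\|\pi_\Delta)\le e(\Delta,\Delta')^2,\qquad\mathsf W(\pi_{\Delta'},\pi_\Delta)\le2e(\Delta,\Delta'). \tag{4}$$

**Step 1: a finite family of tilts.** Fix $\Delta'\in\mathcal D$. For $1\le i\le D$, the tensors $\int\nabla^i\Delta\,d\pi_{\Delta'}$ lie in a ball of radius $2r$ in $\mathbb R^{m^i}$. Partition $\mathcal D$ into cells on which each of these tensors varies by at most $r4^{-D}$. By a volume bound, $\exp(CDm^D)$ cells suffice. Choose one representative in each cell.

Let $\Delta''$ represent the cell of $\Delta$, and put $u=\Delta-\Delta''$. The Poincaré inequality in (F3), applied entrywise, gives
$$\|\nabla^iu\|_{L^2(\pi_{\Delta'})}\le r4^{-D}+2\|\nabla^{i+1}u\|_{L^2(\pi_{\Delta'})}\qquad(1\le i\le D).$$
Since $|\nabla^{D+1}u|\le4r4^{-D}$, iteration yields $\|\nabla u\|_{L^2(\pi_{\Delta'})}\le5r2^{-D}$.

The function $|\nabla u|$ is $1/10$-Lipschitz. Minkowski's inequality and (4) therefore give
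$$\begin{aligned}e(\Delta,\Delta'')&\le5r2^{-D}+\tfrac1{10}\mathsf W(\pi_{\Delta'},\pi_{\Delta''})\\&\le5r2^{-D}+\tfrac15\{e(\Delta,\Delta')+e(\Delta,\Delta'')\}.\end{aligned}$$
Hence
$$e(\Delta,\Delta'')\le\tfrac{25}4r2^{-D}+\tfrac14e(\Delta,\Delta').$$

Start from $\Delta'=0$, for which $e(\Delta,0)\le2r$, and repeat this replacement $D$ times. The final representative has error at most $11r2^{-D}\le1/A$. Collecting all possible final representatives gives a deterministic family $\Pi\subset\{\pi_\Delta:\Delta\in\mathcal D\}$ with $\log|\Pi|\le CD^2m^D$ and
$$\min_{\pi\in\Pi}\mathrm{KL}(\pi\|\pi_\Delta)\le A^{-2}\qquad\text{for every }\Delta\in\mathcal D. \tag{5}$$

**Step 2: the events.** Let $\pi\in\Pi$ and $w=d\pi/d\gamma_m$. Then $|\log w|\le4A$, and $\log w$ is $2r$-Lipschitz. By (F3), $\int\log w\,d\pi\le4r^2$ and
$$\pi(w>B)\le A^{-3},\qquad B:=\exp\big(4r^2+7r\sqrt{\log A}\big).$$
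Put $\bar w=w1\{w\le B\}$, and write $\hat{\mathbb E}$ for the average over $y_1,\dots,y_s$. Define $\Omega(H)$ by the conditions
$$\Big|\hat{\mathbb E}[\bar w\varphi]-\int\bar w\varphi\,d\gamma_m\Big|\le A^{-3}\qquad\text{for all }\pi\in\Pi,\ \varphi\in\{1,\log w,H\}.$$
The summands are bounded by $4AB$. By Hoeffding's inequality, $\Omega(H)$ has measure at least $1-e^{-3A}$ for
$$s=\big\lceil32A^8B^2\big(3A+\log(6|\Pi|)\big)\big\rceil\le\exp\{C(r^2+D\log m)\}.$$

**Step 3: the comparison.** Put $\Delta=H-H'$, choose $\pi$ by (5), and let $\varphi=\Delta-\log w$. Then $|\varphi|\le6A$. On $\Omega(H)\cap\Omega(H')$, linearity gives
$$|\hat{\mathbb E}\bar w-1|\le2A^{-3},\qquad\Big|\hat{\mathbb E}[\bar w\varphi]-\int\varphi\,d\pi\Big|\le3A^{-3}+6A^{-2}.$$
Since $e^\Delta\ge\bar we^\varphi$, Jensen's inequality yields
$$\log\hat{\mathbb E}e^\Delta\ge\log\hat{\mathbb E}\bar w+\frac{\hat{\mathbb E}[\bar w\varphi]}{\hat{\mathbb E}\bar w}\ge\int\varphi\,d\pi-CA^{-2}.$$
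Finally, $\int\varphi\,d\pi=\log\int e^\Delta d\gamma_m-\mathrm{KL}(\pi\|\pi_\Delta)$. The total loss is at most $(C+1)A^{-2}\le1/A$. ∎

## Appendix C: Proof of Theorem 1

It suffices to construct a cover of radius $C\epsilon$. Put $\lambda=q/\epsilon$ and $t=\epsilon^2/q$. Integrating the tail bound given by Markov's inequality shows that
$$\mathbb Ee^{\lambda|X|}\le16e^q\quad\Longrightarrow\quad\|X\|_{L^q}\le C\epsilon. \tag{6}$$

**Step 1: regularization.** Given $g\in\mathcal L_m$, clip it to $[-\lambda,\lambda]$, apply (F5), and then apply $P_t$. In $L^q$, the first operation costs at most $\|g\|_{L^{2q}}^2/\lambda\le C\epsilon$ by (F1). The second costs at most $\epsilon$. The third costs at most $C\epsilon$ by (F4) and (6). It remains to cover the resulting class $\mathcal R$.

Set
$$A=C_0\lambda^3,\qquad D=\lceil\log_2(11A^2)\rceil,\qquad k=\lceil8D/t\rceil,\qquad r=\lambda/\sqrt k .$$
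For a large absolute constant $C_0$, we have $D\ge10$ and $k,r\le A$, and Lemma 1 applies. For $g\in\mathcal R$ and $x\in\mathbb R^m$, define
$$H_{g,x}(y)=\lambda g(x+y/\sqrt k).$$
Then $|H_{g,x}|\le\lambda^2\le A$. By (F4) and (F5), for $0\le i\le D$,
$$\|\nabla^2H_{g,x}\|_{\rm op}\le\frac{2\lambda}{k\epsilon}=\frac2{kt}\le\frac1{40},\qquad|\nabla^{i+1}H_{g,x}|\le r\frac{\sqrt{i!}}{(2kt)^{i/2}}\le r4^{-i}.$$
Thus $H_{g,x}\in\mathcal B$. Let $s$ be given by Lemma 1.

**Step 2: a random grid.** Let $\mathcal A\subset\mathcal R$ be any finite set whose distinct members satisfy
$$\int\cosh\big(\lambda(g-g')\big)\,d\gamma_m>8e^q. \tag{7}$$
We bound $|\mathcal A|$.

Let $\Gamma=(y_{i,l})_{i\le k,\,l\le s}$ consist of independent vectors with law $\gamma_m$. Its grid consists of the $s^k$ points $k^{-1/2}\sum_iy_{i,l_i}$. Label each $g\in\mathcal A$ by the values of $\lfloor g/\epsilon\rfloor$ on the grid. There are at most $(2\lambda/\epsilon+2)^{s^k}$ labels.

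Draw $g$ uniformly from $\mathcal A$, independently of $\Gamma$. Then draw $g'$ uniformly among the members with the same label as $g$. Given $\Gamma$, the pair $(g,g')$ is exchangeable. In particular, **each of $g$ and $g'$ is separately independent of $\Gamma$**.

**Step 3: replacing one summand at a time.** This is a Lindeberg replacement argument. Take uniform indices $l_1,\dots,l_k$ and vectors $z_1,\dots,z_k\sim\gamma_m$, independent of one another and of $(g,g',\Gamma)$. Define
$$X_i=k^{-1/2}\Big(\sum_{j\le i}y_{j,l_j}+\sum_{j>i}z_j\Big),\qquad I_i=\mathbb E\,e^{\lambda(g-g')(X_i)}.$$
Since $g$ and $g'$ have the same label, $I_k\le e^{\lambda\epsilon}=e^q$.

Fix $i\ge1$, and let $x$ be $X_i$ with its $i$th summand removed. The row $(y_{i,l})_{l\le s}$ is independent of $(g,x)$. It is also independent of $(g',x)$. It therefore lies in $\Omega(H_{g,x})\cap\Omega(H_{g',x})$ except with probability $2e^{-3A}$. Now
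$$I_{i-1}=\mathbb E\int e^{H_{g,x}-H_{g',x}}d\gamma_m,\qquad I_i=\mathbb E\,\frac1s\sum_le^{(H_{g,x}-H_{g',x})(y_{i,l})},$$
and the integrands are at most $e^{2A}$. Lemma 1 gives
$$I_{i-1}\le e^{1/A}I_i+2e^{-A}.$$
As $k\le A$, it follows that $I_0\le e(e^q+2ke^{-A})\le4e^q$.

**Step 4: counting.** By exchangeability, $I_0=\mathbb E\int\cosh(\lambda(g-g'))\,d\gamma_m$. So (7) forces $\mathbb P(g=g')\ge1/2$. On the other hand, $\mathbb P(g=g'\mid\Gamma)$ equals the number of labels in use divided by $|\mathcal A|$. Therefore
$$|\mathcal A|\le2(2\lambda/\epsilon+2)^{s^k}.$$
A maximal set satisfying (7) thus exists, and by (6) it covers $\mathcal R$ at radius $C\epsilon$. Since $kr^2=\lambda^2$ and $D\le C\log\lambda$,
$$k\log s\le C(\lambda^2+kD\log m)\le C\frac q{\epsilon^2}\Big(q+\log m\cdot\log^2\frac q\epsilon\Big).$$
This proves the theorem. ∎

## Appendix D: Proofs of Lemma 2 and Corollary 1

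The random restriction below is the one used by Ghazi, Kamath, and Raghavendra (2018) for polynomials. The last step uses the Harnack inequality of Wang (1997), in the spirit of Ambrosio, Bruè, and Trevisan (2018).

**Proof of Lemma 2.** It suffices to obtain accuracy $C\delta$. Let $G:\mathbb R^d\to\mathbb R^p$ generate $\mu$, and put $b=\sqrt p/\delta$. Clipping each coordinate to $[-b,b]$ has squared $W_2$ cost at most $\sum_j\mathbb EG_j^4/b^2\le C\delta^2$. So assume $|G_j|\le b$.

Partition $[-b,b]^p$ into $J\le(3b/\delta)^p$ cubes of side at most $\delta$. Put
$$\eta=(\delta/b)^2,\qquad L=\log(J/\eta),\qquad t=\delta^2/p.$$
Let $m$ be the least multiple of 4 above $C_1(L^2\eta^{-4}+b^2/t)$, with $C_1$ a large absolute constant. Then $m\le(2p/\delta)^C$.

*Step 1: preserving the law.* Let $\Gamma$ be a $d\times m$ standard Gaussian matrix, and put $\tilde G(y)=G(\Gamma y/|y|)$ for $y\sim\gamma_m$. Let $\tilde\mu$ be its law given $\Gamma$. For each cube $Q$, we have $\mathbb E\tilde\mu(Q)=\mu(Q)$.

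Let $\rho$ be the inner product of two independent uniform unit vectors in $\mathbb R^m$. It is sub-Gaussian with variance proxy $1/m$. If $\mu(Q)\ge\eta/J$, then (F2) gives
$$\frac{\mathbb E\tilde\mu(Q)^2}{\mu(Q)^2}\le\mathbb Ee^{2L|\rho|}\le1+\frac{CL}{\sqrt m}\le1+\eta^2.$$
The remaining cubes have total mass at most $\eta$. Hence $\mathbb E\sum_Q|\tilde\mu(Q)-\mu(Q)|\le3\eta$. Coupling within cubes gives
$$\mathbb EW_2(\tilde\mu,\mu)^2\le\delta^2+4b^2\cdot\tfrac32\eta=7\delta^2.$$

*Step 2: gradients.* Fix $y\ne0$ and put $\theta=y/|y|$. Almost surely,
$$\nabla\tilde G_j(y)=|y|^{-1}(I-\theta\theta^\top)\Gamma^\top\nabla G_j(\Gamma\theta).$$
The matrix $\Gamma(I-\theta\theta^\top)$ is independent of $\Gamma\theta$. With $s=m/2$, the moments of the $\chi_m$ distribution give
$$\mathbb E\int|\nabla\tilde G_j|^sd\gamma_m\le\mathbb E\chi_m^s\,\mathbb E\chi_m^{-s}\le(2m)^{s/2}(m/2)^{-s/2}=2^s.$$
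Put $\Psi=\sum_j|\nabla\tilde G_j|^s$. By Markov's inequality we can fix $\Gamma$ with
$$W_2(\tilde\mu,\mu)^2\le21\delta^2,\qquad\int\Psi\,d\gamma_m\le3p2^s\le3^s.$$

*Step 3: restoring the Lipschitz property.* Put $\bar G=P_t\tilde G$. By (F4), $\int|\bar G-\tilde G|^2d\gamma_m\le9pt=9\delta^2$. The set $S=\{P_t\Psi\le6^s\}$ has measure at least $1-2^{-s}$.

Let $x\in S$ and $|x'-x|\le2b$. Hölder's inequality, applied to the likelihood ratio of the Gaussian kernels at $x'$ and $x$, gives
$$|\nabla\bar G_j(x')|\le\big(P_t\Psi(x)\big)^{1/s}\exp\frac{|x-x'|^2}{4t(s-1)}\le6e<17.$$
Since $|\bar G_j|\le b$, it follows that $\bar G_j$ is 17-Lipschitz on all of $S$. Extend its restriction to $S$ to a 17-Lipschitz function with values in $[-b,b]$. This has squared $W_2$ cost at most $4b^22^{-s}\le\delta^2$. ∎

**Proof of Corollary 1.** Take $q=\log p$. If $\|G_j-\hat G_j\|_{L^q}\le\epsilon$ for every $j$, then
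$$\big\|\max_j|G_j-\hat G_j|\big\|_{L^2}\le p^{1/q}\epsilon=e\epsilon.$$
If $d\le p/\epsilon$, apply Theorem 1 to each coordinate with $m=d$. Otherwise first apply Lemma 2 with $\delta=\epsilon$. The new coordinates have means of absolute value at most 2, so they belong to $17\mathcal L_m$, where $\log m\le C\log(p/\epsilon)$.

In either case, taking the product of the $p$ covers multiplies the entropy by $p$, which is absorbed into $\exp(C\mathcal E)$. Rescaling $\epsilon$ by a constant finishes the proof. ∎

## Appendix E: Proof of Theorem 2(i)

By Corollary 1, the family in the Methodology section satisfies $\log(2K)\le\exp\{C\mathcal E(p,d,\delta)\}$. Moving the centers into the required subclass only doubles the radius. Choose $a$ such that the joint law of $(\nu_a,\phi_a)$ is within $\delta$ of that of $(\mu_1,f_1)$.

**Mediator law.** Let $\varrho$ be the pseudometric minimized in (1). It is at most $W_1$, with equality on $\{\nu_1,\dots,\nu_K\}$. Hence
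$$W_1(\hat\mu,\mu_1)\le\delta+\varrho(\hat\mu,\nu_a)\le\delta+2\varrho(\nu_a,\mathbb P_n)\le3\delta+2\varrho(\mu_1,\mathbb P_n).$$
Each discriminator composed with the generator is 1-Lipschitz. So (F1) gives $\mathbb E\varrho(\mu_1,\mathbb P_n)\le C\sqrt{\log(2K)/n}$.

**Outcome regression.** Couple $(M,f_1(M))$ with $(M',\phi_a(M'))$ optimally. Since
$$|f_1(M)-\phi_a(M)|\le|f_1(M)-\phi_a(M')|+\|M-M'\|_\infty,$$
we have $\|f_1-\phi_a\|_{L^2(\mu_1)}\le2\delta$.

For every $b$, (F1) gives $|\int\phi_b\,d\mu_1|\le1+W_1(\mu_1,\nu_b)\le C\sqrt{\log p}$. Thus $(Y-\phi_b(M))^2$ has sub-exponential norm at most $C\log p$. Its mean is $\mathbb E\xi^2+\|\phi_b-f_1\|_{L^2(\mu_1)}^2$. For $n\ge\log(2K)$, Bernstein's inequality and a union bound give
$$\mathbb E\|\hat f-f_1\|_{L^2(\mu_1)}^2\le4\delta^2+C\log p\sqrt{\log(2K)/n}.$$

**Effects.** The function $\hat f$ is 1-Lipschitz and independent of the control sample. By (F1), (A3) and Cauchy–Schwarz, both estimators in (3) have expected error at most
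$$Cn^{-1/2}+\sqrt3\,\mathbb E\|\hat f-f_1\|_{L^2(\mu_1)}.$$
Taking $\delta=\epsilon/10$ and $n=\lceil\exp\{C\mathcal E(p,d,\epsilon)\}\rceil$ makes all the expected losses at most $\epsilon$. ∎

## Appendix F: Proof of Theorem 2(ii)

We construct a prior on models satisfying (A1)–(A3). It combines Gaussian thresholding (Karger, Motwani, and Sudan 1998), superimposed codes (Kautz and Singleton 1964), and a one-time pad on the circle.

Let $\bar\Phi$ be the standard Gaussian upper tail. Set
$$a=400\epsilon\le\tfrac1{10},\quad\tau=\frac{\log p}{10a},\quad m=\lceil4\tau^2\rceil,\quad\ell=\lceil\tau^2\rceil,\quad J=\Big\lceil\frac{\log p}{\bar\Phi(\tau+a)}\Big\rceil.$$
For large $p$, the assumed ranges of $\epsilon$ and $d$, together with Mills' inequalities, give
$$m+1\le d,\quad\log p\le\tau,\quad\tau^2\le p^{1/20},\quad J\le e^{0.55\tau^2},\quad J\bar\Phi(\tau)\le p^{1/8}. \tag{8}$$
Suppose $n\le e^{\tau^2/16}$. We show that all three Bayes risks exceed $\epsilon$.

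**Step 1: the prior.** Group the coordinates into $\lfloor p/2\rfloor$ complex *slots*, and set any remaining coordinate to zero. For each *key* $k\le J$, draw independently:

- a vector $v_k\sim\gamma_m$, replaced by zero if $|v_k|>2\sqrt m$;
- a list $c_k$ of $\ell$ independent uniform slots;
- a uniform angle $\omega_k$.

For $(z_0,z)\in\mathbb R\times\mathbb R^m$, put
$$u(z)=\frac z{\max\{|z|,\sqrt m/2\}},\qquad\psi_k(z)=\min\{(\langle v_k,u(z)\rangle-\tau)_+,\,a\},$$
$$\vartheta(z_0)=\min\{(z_0)_+/a,\,\pi/2\},\qquad\zeta_k=\psi_k(z)\,e^{\mathrm i(\vartheta(z_0)+\omega_k)}.$$
Each $\psi_k$ is 4-Lipschitz, so each $\zeta_k$ is 5-Lipschitz. Call $k$ *active* at $z$ if $\psi_k(z)>0$.

Define the real part of slot $j$ of $G(z_0,z)$ to be
$$\tfrac1{10}\Big(\max\{0,\operatorname{Re}\zeta_k:j\in c_k\}+\min\{0,\operatorname{Re}\zeta_k:j\in c_k\}\Big),$$
and define the imaginary part likewise. Every real coordinate of $G$ is 1-Lipschitz and bounded by $a/10$. A slot used by exactly one active key $k$ contains $\zeta_k/10$. A slot used by no active key contains zero.

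Writing $M_j$ for slot $j$, define
$$f(M)=\tfrac12\max\Big\{0,\ \max_k\min_{j\in c_k}\operatorname{Im}\big(M_je^{-\mathrm i\omega_k}\big)\Big\}.$$
This function is 1-Lipschitz for $\|\cdot\|_\infty$. It lies in $[0,a/10]$ whenever $\|M\|_\infty\le a/10$.

Finally, draw a uniform sign $\sigma$. For standard Gaussian $(z_0,z)$, let $\mu_1$ be the law of $G(z_0,z)$ and $\mu_0$ the law of $G(z_0+\sigma,z)$. Take $f_1=f$, $f_0=0$ and $\xi=0$. Assumptions (A1) and (A2) hold. Data processing gives $\int(d\mu_0/d\mu_1)^2d\mu_1\le e$, so (A3) holds too.

**Step 2: a likely event.** Consider the $2n$ latent draws behind the data, together with one fresh treated draw $(z_0^*,z^*)$. Let $\mathcal G$ be the event that:

1. no key is active in two of these draws;
2. in each draw, every inactive key has a slot used by no active key;
3. at $z^*$, distinct active keys use disjoint slots, and some key has $\psi_k=a$.

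We claim that $\kappa:=\mathbb P(\mathcal G^c)\to0$ as $p\to\infty$, uniformly in $\epsilon$ and $n$.

The probability that some $v_k$ is replaced is at most $Je^{-m/2}=o(1)$. We may therefore calculate with unmodified Gaussian vectors. Except with probability $Cn^2e^{-m/18}=o(1)$, the vectors $u(z)$ of all draws have unit length and pairwise inner products at most $1/3$. Condition on such draws.

A given key is active in two given draws only if a centered Gaussian of variance at most $8/3$ exceeds $2\tau$. So condition 1 fails with probability at most $Cn^2Je^{-3\tau^2/4}=o(1)$.

In one draw, the number of active keys is binomial with mean at most $p^{1/8}$. It exceeds $p^{1/4}$ with probability at most $\exp(-p^{1/4})$. By (8), with probability $1-o(1)$ this happens in no draw. Each draw then occupies at most $\ell p^{1/4}\le p^{1/3}$ slots. The lists $c_k$ are independent of activity, so condition 2 fails with probability at most
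$$o(1)+(2n+1)J\big(p^{1/3}/\lfloor p/2\rfloor\big)^\ell=o(1).$$

At $z^*$, two active keys share a slot with probability at most $o(1)+p^{2/3}/\lfloor p/2\rfloor$. The probability that no key reaches $a$ is at most $e^{-J\bar\Phi(\tau+a)}\le1/p$. This proves the claim.

**Step 3: decoding and secrecy.** On $\mathcal G$, conditions 2 and 3 give
$$f(G(x,z^*))=\frac a{20}\sin\vartheta(x),\qquad f(-G(x,z^*))=0\qquad\text{for all }x\in\mathbb R. \tag{9}$$

Let $\mathcal Z$ collect all $v_k$, all $c_k$, and the $z$-parts of all draws. It determines $\mathcal G$. Condition on a value of $\mathcal Z$ for which $\mathcal G$ holds.

By condition 2, the pair $(M,f(M))$ of a draw involves only the angles of its own active keys. By condition 1, different draws involve disjoint sets of angles. Moreover, $M$ depends on its first latent argument only through the sums $\vartheta+\omega_k$. These are independent and uniform whatever the value of $\vartheta$. Under this conditioning, therefore:

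- the data are independent of $\sigma$;
- $z_0^*$ is independent of the pair consisting of the data and $M^*=G(z_0^*,z^*)$.

**Step 4: the outcome regression.** The variable $\sin\vartheta(z_0^*)$ equals 0 with probability $1/2$. It equals 1 with probability at least $\bar\Phi(\pi/20)\ge0.4$. By (9) and Step 3, every estimator satisfies
$$\mathbb E\|\hat f-f\|_{L^2(\mu_1)}\ge\mathbb E|\hat f(M^*)-f(M^*)|\ge(1-\kappa)\frac a{50}.$$

**Step 5: the indirect effect.** Put $h(x)=\mathbb E\sin\vartheta(z_0^*+x)$ and $\theta_\sigma=\frac a{20}(h(0)-h(\sigma))$. By (9),
$$\mathbb E|\mathrm{IE}-\theta_\sigma|\le\kappa a/5.$$
Since $h(1)\ge0.7$ and $h(-1)\le0.2$, the two values of $\theta_\sigma$ differ by at least $a/40$. On $\mathcal G$ the data carry no information about $\sigma$. Hence every estimator satisfies
$$\mathbb E|\widehat{\mathrm{IE}}-\mathrm{IE}|\ge(1-\kappa)\frac a{80}-\frac{\kappa a}5.$$

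**Step 6: the mediator law.** Add $\pi$ to the angle of every key that is inactive in all $2n$ training draws. This preserves the joint law of the model and the training draws. Call the new generator $G'$ and its treated law $\mu_1'$.

On $\mathcal G$, the two models produce identical data, and $G'(z_0^*,z^*)=-G(z_0^*,z^*)$. Using the original $f$ as a test function, (9) gives
$$\mathbb EW_1(\mu_1,\mu_1')\ge(1-\kappa)\frac a{50}-\frac{\kappa a}{10}.$$
Also, $W_1(\mu_1,\mu_1')\le a/5$ always. Run an estimator on both data sets, with the same internal randomness. Its two outputs agree on $\mathcal G$, so the triangle inequality yields
$$2\,\mathbb EW_1(\hat\mu,\mu_1)\ge(1-\kappa)\frac a{50}-\frac{3\kappa a}{10}.$$

For large $p$, all three Bayes risks are at least $a/200=2\epsilon$. Therefore
$$\log n^*>\tau^2/16=c\,\epsilon^{-2}\log^2p.\qquad∎$$
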